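\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{times}
\usepackage{mathtools,amsmath,amssymb}
\usepackage[colorlinks=true]{hyperref}

\def\Rset{\mathbb{R}}
\def\tm{\tilde{m}}
\def\tmu{\tilde{\mu}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{\LARGE \bf
A short proof of convergence for feedback releases of {\em Wolbachia}\\
under selection for insecticide resistance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
Mosquitoes carrying the bacterium {\em Wolbachia} are released to limit dengue transmission, sometimes among wild mosquitoes that resist insecticides.
For a six-dimensional model of this situation, P\'erez Estigarribia, Bliman and Schaerer proposed two feedback laws, releasing resistant or susceptible insects.
Their main result states that the releases stop in finite time and that the population tends to the resistant, fully infected equilibrium.
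We give one short, self-contained proof for both laws, based on differential inequalities for three scalar variables.
It assumes that the genotypes are ordered by fitness, and that the infected resistant homozygote is viable and, at its equilibrium density, strictly fitter than the susceptible one.
It applies to every solution in which the bacterium and the resistance allele are present.
The feedback parameter may take any value in the original range for susceptible releases, and any positive value below the smallest wild adult mortality rate for resistant releases.
\end{abstract}

\section{Introduction}
\label{se1}

The maternally transmitted bacterium {\em Wolbachia} lowers the ability of {\em Aedes} mosquitoes to transmit dengue, and it can be established in the field by releasing infected insects \cite{Hoffmann}.
Insecticide resistance affects the outcome: in Rio de Janeiro, a susceptible infected strain failed to settle where a resistant one succeeded \cite{Garcia}.
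Release strategies based on feedback were designed in \cite{BACS,Bliman} for a model without resistance.
P\'erez Estigarribia, Bliman and Schaerer \cite{PBS} combined infection and resistance in one model.
They proposed to release just enough insects to keep the growth rate of the infected above that of the uninfected by a margin $\varepsilon$.
Their main result \cite[Theorems 8 and 9]{PBS} asserts that, for $\varepsilon$ in an explicit range, the releases stop and the resistant infected genotype takes over.

The argument outlined in \cite{PBS} bounds the trajectories, eliminates the uninfected, shows that the control stops, and passes to a limit system containing only infected insects.
It concludes by a selection result \cite[Proposition 7]{PBS}, which is stated for the uninfected and rests on comparisons between genotype densities along trajectories.
The closest detailed result is \cite[Theorem 14]{PBS2}, on selection in a single uncontrolled population.
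Its treatment takes about eight pages, in a setting that includes a second class of models and density-dependent adult mortality.
Passing to the limit system needs a further argument: that system has an invariant set free of the resistance allele, and a perturbed trajectory might approach this set.
We know of no other proof of the main result of \cite{PBS}.\footnote{We have not had access to reference [33] of \cite{PBS}, which is cited there for several details.}

This note gives a complete proof which needs neither a limit system nor a prior selection theorem.
From \cite{PBS} we keep the comparison of growth rates, and from \cite{PBS,PBS2} the idea that ordered fitnesses make allele proportions monotone.
Two observations shorten the rest.
First, mating with the uninfected lowers the frequency of the resistance allele among the infected at a {\em relative} rate which is integrable in time.
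An integrating factor therefore makes this frequency monotone along the controlled trajectory itself, whatever the genotypes of the uninfected.
Second, the implicitly defined recruitment rate of the infected is squeezed by one decreasing function of their number, which gives boundedness and convergence alike.
Since resistant releases need not be stopped before selection is studied, a condition imposed in \cite{PBS} on the heterozygote also disappears.

Section \ref{se2} recalls the model and lists the assumptions.
The two observations are proved in Section \ref{se3}.
Section \ref{se4} states and proves the theorem, and discusses its hypotheses.
No outside result is used beyond elementary calculus.

\section{Controlled model}
\label{se2}

\subsection{Preliminaries}

\subsubsection{State variables}

The exponent $\eta=U,W$ distinguishes uninfected from infected mosquitoes.
The index $i=1,2,3$ stands for the genotypes $(r,r)$, $(r,s)$, $(s,s)$, where $r$ is the resistance allele and $s$ the susceptible one.
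The state $A\in\Rset_+^6$ collects the adult densities $A^\eta_i$.
The allele densities are $A^\eta_r := A^\eta_1+\frac12 A^\eta_2$ and $A^\eta_s := A^\eta_3+\frac12 A^\eta_2$, and the two population sizes are
\[
U := A^U_1+A^U_2+A^U_3,\qquad W := A^W_1+A^W_2+A^W_3 .
\]
When $W>0$, we put
\[
\rho := \frac{U}{W},\quad
y_i := \frac{A^W_i}{W},\quad
p := \frac{A^W_r}{W},\quad
P := \frac{A^U_r+A^W_r}{U+W},
\]
and $q:=1-p$, $Q:=1-P$.
Thus $p$ is the frequency of $r$ among the infected, and $P$ its frequency overall.

\subsubsection{Inheritance}

Under random mating, maternal transmission and complete cytoplasmic incompatibility, the offspring are distributed according to the heredity functions
\begin{subequations}
\label{eqalpha}
\begin{gather}
\label{eqalphaU}
(\alpha^U_1,\alpha^U_2,\alpha^U_3) := \frac{\big((A^U_r)^2,\ 2A^U_rA^U_s,\ (A^U_s)^2\big)}{U+W},\\
\label{eqalphaW}
\alpha^W_i := a_iW,\quad (a_1,a_2,a_3) := (pP,\ pQ+qP,\ qQ),
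\end{gather}
\end{subequations}
with $\alpha^\eta_i:=0$ when the population $\eta$ is absent.
Both $(a_i)$ and $(y_i)$ are probability vectors.

\subsection{Reduced inheritance model}

With $v_i\geq 0$ the release rate of infected adults of genotype $i$, system (7) of \cite{PBS} reads
\begin{subequations}
\label{eq0}
\begin{gather}
\label{eq0a}
\dot A^U_i = m^U_i(b)\,\alpha^U_i - \mu^U_i A^U_i,\\
\label{eq0b}
\dot A^W_i = m^W_i(b)\,\alpha^W_i - \mu^W_i A^W_i + v_i,\\
\label{eq0c}
\nu b = \sum_{\eta=U,W}\sum_{i=1}^3 m^\eta_i(b)\,\alpha^\eta_i .
\end{gather}
\end{subequations}
The larval density $b$ is denoted $b^*(\alpha(A))$ in \cite{PBS}.
The $m^\eta_i$ are recruitment rates.
The maturation rate $\nu$ and the adult mortality rates $\mu^\eta_i$ are positive constants, as in the equations and theorems of \cite{PBS}.

The input $v$ is locally integrable.
A solution is a locally absolutely continuous map $A:[0,+\infty)\to\Rset_+^6$ satisfying \eqref{eq0}, and all differential relations are meant almost everywhere.
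Since $\dot A^\eta_i\geq-\mu^\eta_iA^\eta_i$, {\em a component which is positive at some time remains positive afterwards}.

\subsection{Assumptions on system \eqref{eq0}}
\label{se23}

From now on we drop the exponent $W$ from the rates:
\[
m_i := m^W_i,\quad \mu_i := \mu^W_i,\quad \gamma_i(b) := m_i(b)-\mu_i .
\]
The first three assumptions are among those of \cite[Sections II-C and V]{PBS}, where continuity is implicit.
\begin{itemize}
\item
(H1) The $m^\eta_i$ are positive, continuous and strictly decreasing on $\Rset_+$, with limit zero.
\item
(H2) $m_1\geq m_2\geq m_3$, and $\mu^\eta_1\leq\mu^\eta_2\leq\mu^\eta_3$ for $\eta=U,W$.
\item
(H3) $m_1(0)>\mu_1$.
\end{itemize}
By (H1), equation \eqref{eq0c} determines $b$ as a continuous function of $A$, and every recruitment rate is at most
\[
M := \max_{\eta,i}\, m^\eta_i(0).
\]
By (H1) and (H3), $\gamma_1$ has a unique zero $b^{**}>0$.
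The target is the equilibrium $A^*$ whose only nonzero component is
\[
A^W_1 = W^* := \nu b^{**}/\mu_1 .
\]
By (H2), the fitness gap $\Delta := \gamma_1-\gamma_3$ is nonnegative.
We require it to be positive at the single point $b^{**}$:
\begin{itemize}
\item
(H4) $\Delta(b^{**})>0$.
\end{itemize}
This follows from the strict ordering of the $m^\eta_i$ listed in \cite[Section II-C]{PBS} (where the inequality between the indices is misprinted).
It also follows from \cite[Assumption 2]{PBS2}, which asks for a positive gap at every density; \cite{PBS} refers to that paper on the matter of strictness.
Section \ref{se43} shows that (H4) cannot be dropped.

\section{Balance equations}
\label{se3}

Throughout this section, (H1)--(H3) hold and $W>0$.

\subsection{Evolution of the allelic frequency}

The identity behind the first lemma is an instance of Price's covariance formula \cite{Price}; see \cite{NC} for continuous-time selection away from Hardy--Weinberg proportions.

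\begin{lemma}[Selection and dilution]
\label{le1}
Let $\lambda := \min\{qa_1,qy_1,pa_3,py_3\}$.
Whenever $v_2=v_3=0$,
\begin{equation}
\label{eqp}
\dot p \geq \lambda\,\Delta(b) + \tfrac12 m_2(b)(P-p).
\end{equation}
Moreover, $-\rho p\leq P-p\leq\rho$.
\hfill $\blacksquare$
\end{lemma}

{\em Proof:}
Put $(c_1,c_2,c_3):=(q,\frac12-p,-p)$.
Differentiating $p=A^W_r/W$ gives
\[
\dot p = \frac1W\sum_i c_i\dot A^W_i = \sum_i c_i(m_ia_i-\mu_iy_i)+\frac{qv_1}{W},
\]
with the $m_i$ evaluated at $b$.
One has $\sum_ic_iy_i=0$ and, by \eqref{eqalphaW}, $\sum_ic_ia_i=\frac12(P-p)$.
Subtracting the rates of the heterozygote therefore yields
\begin{align*}
\dot p ={}& (m_1-m_2)\,qa_1+(\mu_2-\mu_1)\,qy_1\\
&+(m_2-m_3)\,pa_3+(\mu_3-\mu_2)\,py_3\\
&+\tfrac12m_2(P-p)+qv_1/W .
\end{align*}
The four differences of rates are nonnegative and add up to $\Delta(b)$, whence \eqref{eqp}.
Last, $0\leq A^U_r\leq U$ gives
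$(1-\rho)p\leq\frac{p}{1+\rho}\leq P\leq p+\rho$.
\hfill $\square$

\subsection{Evolution of the population sizes}

Define the mean rates $\tm := \sum_i a_im_i(b)$ and $\tmu := \sum_i y_i\mu_i$ of the infected, and the natural growth rates
\[
g^W := \tm-\tmu,\qquad
g^U := \frac1U\sum_i\big(m^U_i(b)\alpha^U_i-\mu^U_iA^U_i\big).
\]
When $U=0$ we set $g^U:=-\mu^U_1$ (any smaller value would do).
Summing \eqref{eq0a} and \eqref{eq0b} over the genotypes gives
\begin{equation}
\label{eqUW}
\dot U = g^UU,\qquad \dot W = g^WW+v_1+v_2+v_3 .
\end{equation}
Since $\sum_i\alpha^U_i=U^2/(U+W)\leq\rho U$, (H2) implies
\begin{equation}
\label{eqg}
g^U\leq M\rho-\mu^U_1,\qquad \gamma_3(b)\leq g^W\leq M .
\end{equation}

The second lemma compares $\tm$ with the recruitment rate $f(W)$ of a purely resistant infected population of size $W$.

\begin{lemma}[Squeezing of the recruitment rate]
\label{le2}
There is a continuous, strictly decreasing function $f$ on $\Rset_+$, with $f(W^*)=\mu_1$, such that
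\begin{equation}
\label{eqf}
0\leq f(W)-\tm\leq M\max\{1-a_1,\ \rho^2\}
\end{equation}
at every state with $W>0$.
\hfill $\blacksquare$
\end{lemma}

{\em Proof:}
The map $x\mapsto\nu x/m_1(x)$ is an increasing homeomorphism of $\Rset_+$ which sends $b^{**}$ to $W^*$.
Let $\beta$ be its inverse and $f:=m_1\circ\beta$.
The decreasing function $m_1$ and the increasing function $x\mapsto\nu x/W$ both take the value $f(W)$ at $x=\beta(W)$.
Hence $f(W)$ lies between $m_1(b)$ and $\nu b/W$, on whichever side of $\beta(W)$ the number $b$ falls.
Now (H2) and \eqref{eq0c} give respectively
\begin{gather}
\nonumber
0\leq m_1(b)-\tm\leq M(1-a_1),\\
\label{eqb}
0\leq \frac{\nu b}{W}-\tm = \frac1W\sum_i m^U_i(b)\alpha^U_i\leq M\rho^2,
\end{gather}
and \eqref{eqf} follows.
\hfill $\square$

\section{State-feedback stabilization}
\label{se4}

\subsection{Control laws and convergence result}

Let $k=1$ for resistant releases and $k=3$ for susceptible ones.
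The feedback laws (18) and (19) of \cite{PBS} are
\begin{equation}
\label{eqv}
v_k=\max\{g^U-g^W+\varepsilon,\,0\}\,W,\quad v_i=0\ \text{ for } i\neq k .
\end{equation}

\begin{theorem}[Infection by release of either homozygote]
\label{th1}
Assume (H1)--(H4).
Let $k\in\{1,3\}$ and
\begin{equation}
\label{eqeps}
0<\varepsilon<\mu^U_1+\gamma_k(b^{**}).
\end{equation}
Consider any solution of \eqref{eq0} such that $W>0$ at some time, $A^U_r+A^W_r>0$ at some time, and \eqref{eqv} holds for all large $t$.
Then $A(t)\to A^*$ as $t\to+\infty$, and $v(t)=0$ for all large $t$.
\hfill $\blacksquare$
\end{theorem}

For $k=1$, condition \eqref{eqeps} is just $0<\varepsilon<\mu^U_1$, and the hypothesis $v_1\not\equiv0$ of \cite{PBS} brings in both the bacterium and the allele $r$.
We thus obtain \cite[Theorem 8]{PBS}, without its further requirement $\varepsilon<\mu^U_1+\gamma_2(b^{**})$.

For $k=3$, \eqref{eqeps} is the range in \cite[Theorem 9]{PBS}.
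If the hypothesis $v_1\not\equiv0$ is carried over verbatim to that theorem, the two presence conditions again hold.
If it is read as $v_3\not\equiv0$, the allele $r$ has to be present in the population, as it is in the resistant wild population considered in \cite{PBS}.
This loses nothing, since a solution which never contains $r$ cannot tend to $A^*$.

\subsection{Proof of Theorem \ref{th1}}

All relations below are meant for large $t$.
In particular $W>0$ and $P>0$, and \eqref{eqUW}, \eqref{eqv} give
\begin{equation}
\label{eqW}
\dot W/W=\max\{g^W,\ g^U+\varepsilon\}.
\end{equation}

$\bullet$ {\em Step 1: the ratio $\rho$ vanishes.}
By \eqref{eqUW} and \eqref{eqW}, $\dot\rho\leq-\varepsilon\rho$.
Hence $\rho$ tends to zero and is integrable at infinity.
By \eqref{eqg} and \eqref{eqeps},
\begin{equation}
\label{eqgU}
\limsup_{t\to+\infty}\,(g^U+\varepsilon)\leq\varepsilon-\mu^U_1<\gamma_k(b^{**})\leq0 .
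\end{equation}
In particular $g^U+\varepsilon\leq-\delta$ for some $\delta>0$, and $\dot W/W\leq M$.

$\bullet$ {\em Step 2: upper bounds.}
Lemma \ref{le2} and $\tmu\geq\mu_1$ give
\[
\dot W/W\leq\max\{f(W)-\mu_1,\ -\delta\}.
\]
For each $w>W^*$, the right-hand side is at most a negative constant while $W\geq w$.
Thus $\limsup W\leq W^*$.
Whenever $b\geq b^{**}$, one has $\tm\leq m_1(b)\leq\mu_1$, so that $\nu b\leq(\mu_1+M\rho^2)W$ by \eqref{eqb}.
Thus $\limsup b\leq b^{**}$.

It follows from \eqref{eqg} that $\liminf g^W\geq\gamma_3(b^{**})$.
If $k=3$, comparison with \eqref{eqgU} shows that the feedback \eqref{eqv} is eventually zero.
For either value of $k$, we therefore have $v_2=v_3=0$ for large $t$, and Lemma \ref{le1} applies.

$\bullet$ {\em Step 3: the frequency $p$ tends to $1$.}
By \eqref{eqp}, $\dot p+Mp\geq\frac12m_2(b)P>0$, so $p(t_0)>0$ for any large $t_0$.
Lemma \ref{le1} also gives $\dot p+M\rho p\geq\lambda\Delta(b)$, whence for $t\geq t_0$
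\begin{equation}
\label{eqkey}
\frac{d}{dt}\left[p\,\exp\Big(M\int_{t_0}^t\rho\Big)\right]\geq\lambda\,\Delta(b)\geq0 .
\end{equation}
By Step 1 the exponential has a finite limit, so the bracket is positive, nondecreasing and bounded.
Consequently $p$ has a limit $p_\infty\in(0,1]$, and $\lambda\Delta(b)$ is integrable at infinity.

Suppose that $p_\infty<1$.
As $P-p\to0$, both $a_1$ and $a_3$ have positive limits.
From \eqref{eq0b} and $\dot W/W\leq M$,
\[
\dot y_i\geq m_i(b)\,a_i-(\mu_i+M)\,y_i .
\]
Since $b$ is bounded, $\liminf y_i>0$ for $i=1,3$.
Hence $\liminf\lambda>0$, and $\Delta(b)$ is integrable at infinity.

If $\Delta$ is positive everywhere, this already contradicts the boundedness of $b$.
Under (H4) alone, choose $0<b_-<b^{**}<b_+$ with $\Delta>0$ on $[b_-,b_+]$, and then $K\geq1$ so large that $\gamma_3+K\Delta>0$ on this interval.
On $[0,b_-]$ one has $\gamma_3+K\Delta\geq\gamma_1>0$.
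So $\gamma_3+K\Delta\geq\kappa$ on $[0,b_+]$ for some $\kappa>0$.
As $b\leq b_+$ for large $t$,
\[
\dot W/W\geq\gamma_3(b)\geq\kappa-K\Delta(b).
\]
Integration gives $W\to+\infty$, contrary to Step 2.
Hence $p\to1$.

$\bullet$ {\em Step 4: convergence.}
Now $a_1=pP\to1$, and $y_1\to1$ because $y_1\geq2p-1$.
Thus $\tmu\to\mu_1$, and Lemma \ref{le2} yields
\begin{equation}
\label{eqlast}
\dot W/W\geq g^W=f(W)-\mu_1+o(1).
\end{equation}
For each $w\in(0,W^*)$ and large $t$, the right-hand side is at least a positive constant while $W\leq w$.
Thus $\liminf W\geq W^*$, and $W\to W^*$ by Step 2.
Together with $y_1\to1$ and $U=\rho W\to0$, this means that $A\to A^*$.
Finally $g^W\to0$ by \eqref{eqlast}, so \eqref{eqgU} shows that the feedback \eqref{eqv} is eventually zero.
\hfill $\square$

\subsection{Role of the assumptions}
\label{se43}

Suppose that (H1)--(H3) hold and (H4) fails.
Then (H2) forces $m_i(b^{**})=\mu_i=\mu_1$ for all $i$.
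For every $p\in(0,1)$, the state
\[
U=0,\qquad (A^W_1,A^W_2,A^W_3)=W^*(p^2,\,2pq,\,q^2)
\]
is an equilibrium with $b=b^{**}$ and $g^W=0$, at which the feedback vanishes if $\varepsilon<\mu^U_1$.
It can also be reached after a nonzero release, as one sees by solving \eqref{eq0} backwards for a short time with $v_k=1$.
Hence (H4) is necessary for the conclusion of Theorem \ref{th1}.
The inequality $\mu^U_1<\mu^W_2$ assumed in \cite{PBS} does not exclude this situation by itself, and we have not used it.

For resistant releases, the bound $\varepsilon<\mu^U_1$ is optimal.
Indeed, if all uninfected mosquitoes have genotype $(r,r)$, this remains so and $g^U\geq-\mu^U_1$.
For $\varepsilon\geq\mu^U_1$, \eqref{eqW} then makes $W$ nondecreasing, and a closed-loop solution starting with $W>W^*$ cannot tend to $A^*$.

\section{Conclusion}
\label{se5}

Under (H1)--(H4), and for solutions containing the bacterium and the resistance allele, both convergence theorems of \cite{PBS} follow from scalar inequalities for $\rho$, $W$ and $p$.
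The genetics is handled by the monotone quantity in \eqref{eqkey}, and the density dependence by the bound \eqref{eqf}.
Like the original statements, Theorem \ref{th1} concerns the reduced model with full state measurement.
The twelve-dimensional model with larval dynamics is not treated here.

\end{document}
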